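# Learned Product Graphs over Directed Time: Nearly Tight Size–Gain Bounds for Graph-Time Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-time convolutional neural networks (GTCNNs) filter spatiotemporal data over a product graph whose coupling can be learned. Sabbaqi and Isufi showed that each such product filter is a special case of a general filter in two variables. We study the cost of the converse. The temporal graph is the directed line on $T$ nodes, the spatial shift is symmetric with $N$ distinct eigenvalues in $[-1,1]$, and gain is measured uniformly over graphs and windows. With unrestricted gain, one product filter reproduces any general filter. For a network gain $B$ above a fixed power of $NT$, we prove that the worst-case number of product filters needed by a ReLU GTCNN of fixed depth at least four is

$$\min\Big\{N,\;1+\sqrt{T/\log B}\Big\}$$

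up to a factor $O(\log NT)$. The lower bound allows every filter its own learned coupling and an arbitrary order. For polynomial gain it also holds at every depth and for every 1-Lipschitz activation vanishing at zero. The construction is exact on the unit ball, but its filter orders are not controlled. Networks of purely spatial and purely temporal filters with polynomial gain need $\min\{N,T\}$ filters, up to a logarithm. When $T\le N\le T^{O(1)}$, product graphs thus offer a quadratic saving in the number of filters, and no more, up to logarithms.

## 1 Introduction

A learning model for time series on a network has to combine the relations between nodes with the order of time. GTCNNs merge the two into a product graph and take polynomials in its shift operator [1], [2]. The appropriate product is seldom known, so it is described by four trainable coupling parameters [3].

Sabbaqi and Isufi prove that a filter over this parametric product graph is a particular case of a bivariate polynomial in the spatial and temporal shifts [1, Prop. 1]. They argue that the bivariate filter is the more flexible of the two. Their stability analysis also asks for bounded frequency responses [1, Def. 2]. This paper determines how far the inclusion can be reversed under such a bound: *how many learned product filters does it take to replace one general filter?*

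Counting coefficients does not settle this, because a product filter may have any order. We show that when time is directed, a bounded response leaves most of those coefficients without effect.

### 1.1 Related Works

**Filters.** Filtering over product graphs is developed in [4], and bivariate graph-time filters in [6], [7]. A matrix commuting with a shift is a polynomial in it when the minimal and characteristic polynomials of the shift agree [5]. This gives a converse to [1, Prop. 1], with no control of the gain. The work in [8] compares joint and separable wavelets. The number of separable terms needed for a bivariate polynomial is the rank of its coefficient matrix; see, e.g., [9]. The study in [10] illustrates that fitting a filter on one spectrum can be ill-conditioned and can transfer poorly.

**Networks.** Temporal graph architectures have been compared through their distinguishing power [11], logical expressiveness [12], containment of function classes [13], and sensitivity to distant inputs [14]. We know of no earlier size bound that covers learned product graphs of unrestricted order.

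**Techniques.** Our count of degrees of freedom follows the theory of widths of analytic functions [16], and uses a polynomial approximation of the Cauchy kernel in the manner of Dzyadyk [17]. Lower bounds through sign patterns go back to Warren [18], and were applied to ridge functions in [20] and to neural networks in [19], [21]. The construction borrows the polyphase form of fast FIR filtering [22]. That nonlinearities help by moving information between frequencies is a theme of [15].

### 1.2 Contribution

For directed time and a symmetric spatial shift with simple spectrum in $[-1,1]$, we prove the following.

- **C1) Construction.** For $B$ above a fixed power of $NT$, a four-layer ReLU GTCNN with gain at most $B$ and $O(\min\{N,1+\sqrt{T/\log B}\})$ product filters reproduces any general filter of unit gain on the unit ball.
- **C2) Degrees of freedom.** At precision $e^{-\beta}\le 1/(2T)$, product filters of unit gain are described by $O(T+N\sqrt{T\beta})$ parameters, uniformly in their order and coupling.
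- **C3) Lower bound.** The size in C1 is optimal up to a factor $O(\log NT)$, both for ReLU networks of fixed depth and for networks of any depth with polynomial gain.
- **C4) Hybrid networks.** In the same two regimes, purely spatial and purely temporal filters require size $\Omega(\min\{N,T\}/\log NT)$.

Section 2 formulates the problem. Section 3 gives the construction, Section 4 the lower bounds, and Section 5 the conclusions. The proofs are in the appendices.

## 2 Problem Formulation

Throughout, $N\ge2$, $T\ge4$, and $\mathrm j=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Filters over Product Graphs

The spatial shift $\mathbf S\in\mathbb R^{N\times N}$ is symmetric, with eigenvalues $-1\le\lambda_1<\dots<\lambda_N\le1$ and orthonormal eigenvectors $\mathbf v_i$. The temporal graph is the directed line used in the experiments of [1]. Its nodes are $t=0,\dots,T-1$, and $\mathbf S_T\mathbf e_t=\mathbf e_{t+1}$ with $\mathbf e_T=\mathbf 0$.

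A real polynomial $h(z,\lambda)=\sum_l h_l(\lambda)z^l$ defines the *general filter*

$$\mathbf H=\sum_l\mathbf S_T^l\otimes h_l(\mathbf S).$$

This matrix depends only on the $NT$ *taps* $h_l(\lambda_i)$ with $l<T$. For any array $\mathbf y$ of taps, we write

$$\mathbf H[\mathbf y]=\sum_{l,i}y_{li}\,\mathbf S_T^l\otimes\mathbf v_i\mathbf v_i^\top,\qquad\text{so that}\qquad\|\mathbf y\|_\infty\le\|\mathbf H[\mathbf y]\|\le T\|\mathbf y\|_\infty.\tag{1}$$

The parametric product graph has shift $\mathbf S_\diamond=\sum_{p,q=0}^1s_{pq}\,\mathbf S_T^p\otimes\mathbf S^q$ with real $s_{pq}$. A *product filter* is $g(\mathbf S_\diamond)$ for a real polynomial $g$ of any degree. Its response is $h=g\circ s$, where the *coupling* is

$$s(z,\lambda)=s_{00}+s_{01}\lambda+(s_{10}+s_{11}\lambda)z.$$

The couplings $s=z$ and $s=\lambda$ give the purely temporal and purely spatial filters.

**Definition 1.** The *gain* of a filter is $\|h\|=\max\{|h(z,\lambda)|:|z|\le1,\ \lambda\in[-1,1]\}$. For a filter bank, the modulus is replaced by the spectral norm of the matrix of responses.

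By the standard norm formula for Toeplitz operators, $\|h\|$ is the supremum of $\|\mathbf H\|$ over all windows and all symmetric shifts of norm at most one. We take $\|h\|\le1$ as the meaning of the normalization [1, Def. 2] on the directed line.

A GTCNN $\Phi$ of depth $L$ has one input feature, one output feature, and layers

$$\mathbf x_\ell^f=\sigma\Big(\sum_{f'}\mathbf H_\ell^{ff'}\mathbf x_{\ell-1}^{f'}+b_\ell^f\mathbf 1\Big).\tag{2}$$

The activation $\sigma$ is a fixed 1-Lipschitz function with $\sigma(0)=0$, omitted in the last layer. Each $\mathbf H_\ell^{ff'}$ is a product filter *with its own coupling*, as in [2].

**Definition 2.** The *size* of $\Phi$ is its number of nonzero filters. Let $B_\ell$ be the gain of the bank in layer $\ell$. The network has *gain at most $B$* if $\prod_\ell\max\{1,B_\ell\}\le B$ and all biases satisfy $|b_\ell^f|\le B$. It *approximates* $\mathbf H$ if $\|\Phi(\mathbf x)-\mathbf H\mathbf x\|_2\le1/10$ whenever $\|\mathbf x\|_2\le1$.

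For example, a network with $F$ features per layer, normalized filters, and no biases has gain at most $F^L$.

### 2.2 Problem Motivation

If the gain is unrestricted, one product filter suffices. The Cartesian coupling $s=\lambda+z$ has taps $g^{(l)}(\lambda_i)/l!$, and Hermite interpolation prescribes all of them with $\deg g<NT$. The interpolant may, however, be very large between the eigenvalues, and these are the frequencies that a perturbed graph exposes.

If time is undirected, one product filter of small gain suffices. Let $\mathbf S_T$ be symmetric with distinct eigenvalues $\mu_k\in[-1,1]$, and measure gain on $[-1,1]^2$. For generic $a$, the numbers $\lambda_i+a\mu_k$ are real and distinct. Weierstrass' theorem, followed by a small Lagrange correction, then interpolates any response of unit gain with gain at most two.

The cost studied below therefore comes from the combination of bounded gain and directed time.

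## 3 Realizing General Filters with GTCNNs

### 3.1 Product Filters

A single product filter can freely set the taps at every $R$th lag, at all graph frequencies at once.

**Proposition 1.** *Let $R\ge6$ be even. Prescribe numbers $y_{ki}\in[-1,1]$ for every $i\le N$ and every multiple $k$ of $R$ with $0\le k<T$. For some $a>0$, there is a product filter with coupling $\lambda+az$ such that $h_k(\lambda_i)=y_{ki}$ for all these $k,i$, and*

$$\|h\|\le4T^{3/2}e^{20T/R^2}.$$

*Proof.* See Appendix A.

### 3.2 GTCNNs

The taps at the other lags are not controlled. A ReLU layer can discard all time instants that are not multiples of $R$. Doing so before and after the filter removes the unwanted lags. A block convolution then assembles the target from $O(R)$ such branches.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $B\ge(NT)^{C_0}$, and let $\mathbf H$ be a general filter of gain at most one. Then a ReLU GTCNN of depth four, gain at most $B$, and size at most*

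$$C\min\Big\{N,\;1+\sqrt{T/\log B}\Big\}$$

*satisfies $\Phi(\mathbf x)=\mathbf H\mathbf x$ for all $\|\mathbf x\|_2\le1$.*

*Proof.* See Appendix B.

The filter orders in this construction depend on the eigenvalue gaps of $\mathbf S$. Theorem 1 bounds the number of filters and makes no claim about running time.

## 4 Lower Bound Analysis

A response $g\circ s$ of unit gain bounds $g$ on the union of the discs $\{s(z,\lambda):|z|\le1\}$, $\lambda\in[-1,1]$. Away from the two ends of this family, each disc touches the boundary of the union in at most two points. Analyticity makes the response smooth in $z$ everywhere else. Informally, the response is free only within distance $\beta/T$ of the boundary. The contact is quadratic, so this leaves arcs of length about $\sqrt{\beta/T}$, which hold about $\sqrt{T\beta}$ temporal frequencies. The next theorem makes this precise for all couplings.

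**Theorem 2.** *Let $\beta\ge\log(2T)$. There are at most $CN^2\sqrt T$ polynomial maps $\mathbb R^D\to\mathbb R^{NT}$, of degree at most $CT$ and with*

$$D\le C\big(T+N\sqrt{T\beta}\big),$$

*that depend only on $\mathbf S,T,\beta$ and have the following property. Every product filter, of any order and coupling, satisfies*

$$\|\mathbf H-\mathbf H[\mathbf y]\|\le e^{-\beta}\|h\|$$

*for some $\mathbf y$ in the image of one of the maps.*

*Proof.* See Appendix C.

**Theorem 3.** *Let $B\ge NT$ and $M\ge1$. Suppose that every general filter of gain at most one is approximated by a GTCNN of size at most $M$ and gain at most $B$.*

*(a) For any activation allowed in (2), and with no restriction on depth,*

$$M\ge\frac{c}{\log B}\,\min\Big\{N,\sqrt{T/\log B}\Big\}.$$

*(b) If the activation is ReLU and the depth is at most $L$, then*

$$M\ge\frac{c}{L\log(NT)}\,\min\Big\{N,\sqrt{T/\log B}\Big\}.$$

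*Proof.* See Appendix D.

Suppose that $T\le N\le T^{O(1)}$, and let $\widetilde\Theta$ hide powers of $\log T$. Theorems 1 and 3 have three consequences.

1. With a sufficiently large polynomial gain, $\widetilde\Theta(\sqrt T)$ product filters are necessary and sufficient for a ReLU network. Higher orders and additional layers cannot lower this number.
2. At fixed depth $L\ge4$, the optimal ReLU size obeys $M^2\log B=\widetilde\Theta(T)$ for $(NT)^{C_0}\le B\le e^T$. A bounded number of filters requires gain $\exp(\widetilde\Theta(T))$.
3. The construction uses only the couplings $z$, $\lambda$, and $\lambda+az$, with $a$ independent of the target. Learning a separate coupling for every filter improves the worst-case size by at most a logarithmic factor in these regimes.

**Comparison with alternative architectures.** Call a network (2) *hybrid* if each of its filters is purely spatial or purely temporal. The two kinds may alternate in any way.

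**Proposition 2.** *For hybrid networks, both parts of Theorem 3 hold with $\min\{N,T\}$ in place of $\min\{N,\sqrt{T/\log B}\}$, and part (b) needs no bound on the gain. Conversely, hybrid ReLU networks of depth four, gain at most $(NT)^C$, and size at most $C\min\{N,T\}$ reproduce every general filter of gain at most one on the unit ball.*

*Proof.* See Appendix E.

The table collects the worst-case sizes for ReLU networks when $T\le N\le T^{O(1)}$.

| Available filters | Gain | Size |
|---|---|---|
| General | $1$ | $1$ |
| Product | unrestricted | $1$ |
| Product | polynomial | $\widetilde\Theta(\sqrt T)$ |
| Purely spatial or temporal | polynomial | $\widetilde\Theta(T)$ |

## 5 Conclusion

On the directed line, bounded gain makes the inclusion of product filters among general filters costly to reverse. For symmetric shifts with simple spectrum, we determined the cost up to one logarithmic factor, at polynomial gain and at fixed ReLU depth. The result gives a quantitative form to two design arguments in [1]: product graphs are more economical in filters than separate spatial and temporal convolutions, and the bivariate filter is more economical still.

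The hard targets are obtained by counting and are not explicit. The logarithmic gap, the filter orders needed for the construction, and the case of directed spatial graphs remain open.

## References

[1] M. Sabbaqi and E. Isufi, "Graph-time convolutional neural networks: Architecture and theoretical analysis," arXiv:2206.15174, 2022.

[2] E. Isufi and G. Mazzola, "Graph-time convolutional neural networks," arXiv:2103.01730, 2021.

[3] A. Natali, E. Isufi, and G. Leus, "Forecasting multi-dimensional processes over graphs," *ICASSP*, 2020.

[4] A. Sandryhaila and J. M. F. Moura, "Big data analysis with signal processing on graphs," *IEEE Signal Process. Mag.*, 2014.

[5] A. Sandryhaila and J. M. F. Moura, "Discrete signal processing on graphs," *IEEE Trans. Signal Process.*, 2013.

[6] A. Loukas and D. Foucard, "Frequency analysis of temporal graph signals," arXiv:1602.04434, 2016.

[7] F. Grassi, A. Loukas, N. Perraudin, and B. Ricaud, "A time-vertex signal processing framework," arXiv:1705.02307, 2017.

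[8] C. Pan, S. Chen, and A. Ortega, "Spatio-temporal graph scattering transform," *ICLR*, 2021.

[9] X. Wang, D. Bo, L. Li, and K. Xia, "Full-spectrum graph neural networks: Expressive and scalable," arXiv:2605.05759, 2026.

[10] F. M. Bianchi, "Reachability is not enough: Diagnosing long-range behavior in GNNs," arXiv:2609.33674, 2026.

[11] J. Gao and B. Ribeiro, "On the equivalence between temporal and static equivariant graph representations," *ICML*, 2022.

[12] M. Sälzer, P. A. Wałęga, and M. Lange, "The logical expressiveness of temporal GNNs via two-dimensional product logics," arXiv:2505.11930, 2025.

[13] S. Roy and A. Dasgupta, "SiST-GNN: Simultaneous spatial-temporal message passing for dynamic graph representation learning," arXiv:2605.25548, 2026.

[14] I. Marisca, J. Bamberger, C. Alippi, and M. M. Bronstein, "Over-squashing in spatiotemporal graph neural networks," arXiv:2506.15507, 2025.

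[15] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, 2020.

[16] H. Widom, "Rational approximation and $n$-dimensional diameter," *J. Approx. Theory*, 1972.

[17] V. K. Dzyadyk and I. A. Shevchuk, *Theory of Uniform Approximation of Functions by Polynomials*, de Gruyter, 2008.

[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

[19] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, 1995.

[20] V. E. Maiorov, "On best approximation by ridge functions," *J. Approx. Theory*, 1999.

[21] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Comput.*, 1998.

[22] Z.-J. Mou and P. Duhamel, "Short-length FIR filters and their use in fast nonrecursive filtering," *IEEE Trans. Signal Process.*, 1991.

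## Appendix A: Proof of Proposition 1

**One eigenvalue.** Let $k<T$ be a nonnegative multiple of $R$, hence even, and put $A=\max\{1,k/2\}\le T/2$. The coefficient of $w^k$ in $e^{-Aw^2}$ is $c_k=(-A)^{k/2}/(k/2)!$. We have $|c_k|\ge e^{A-1}/\sqrt A$, directly for $k=0$ and by $A!\le e\sqrt A(A/e)^A$ otherwise. Define the entire function

$$\phi_k(w)=\frac{R}{2\pi c_k}\int_{-\pi/R}^{\pi/R}\exp\big(-Ae^{2\mathrm j\vartheta}w^2\big)\,e^{-\mathrm jk\vartheta}\,d\vartheta.$$

The averaging multiplies the $l$th coefficient of $e^{-Aw^2}/c_k$ by

$$\frac{\sin(\pi(l-k)/R)}{\pi(l-k)/R}.$$

Thus $\phi_k$ has real coefficients, equal to one at $l=k$ and to zero at every other multiple of $R$.

For $w=x+\mathrm jy$,

$$-\operatorname{Re}\big(e^{2\mathrm j\vartheta}w^2\big)=\frac{y^2}{\cos2\vartheta}-\cos2\vartheta\,(x-y\tan2\vartheta)^2.$$

Since $R\ge6$, we have $\cos2\vartheta\ge1/2$ and $1/\cos2\vartheta\le1+4\pi^2/R^2$. Hence, on the strip $|y|\le1$,

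$$|\phi_k(w)|\le e\sqrt A\,e^{4\pi^2A/R^2}\le G:=2\sqrt T\,e^{20T/R^2}.$$

Also, $\phi_k\to0$ uniformly on the strip as $|x|\to\infty$.

**All eigenvalues.** Set

$$g_{\mathbf y}(u)=\sum_{k,i}y_{ki}\,\phi_k\big((u-\lambda_i)/a\big).$$

The range of $\lambda+az$ lies in $|\operatorname{Im}u|\le a$. At any such $u$, all indices $i$ except at most one have $|\operatorname{Re}u-\lambda_i|$ at least half the smallest eigenvalue gap. Their terms tend to zero uniformly as $a\to0$. There are at most $T/2$ values of $k$, so

$$|g_{\mathbf y}(u)|\le\big(TG/2+o(1)\big)\|\mathbf y\|_\infty.$$

For the same reason, uniformly on $|z|\le1$,

$$g_{\mathbf y}(\lambda_i+az)=\sum_ky_{ki}\phi_k(z)+o(1)\|\mathbf y\|_\infty.$$

Fix a small $a$, and then replace each $\phi_k$ by a Taylor polynomial of sufficiently high degree. The result is a product filter, linear in $\mathbf y$, with gain at most $TG\|\mathbf y\|_\infty$. By Cauchy's estimate, we can make the linear map $\mathbf y\mapsto(h_k(\lambda_i))_{k,i}$ differ from the identity by at most $1/2$ in the $\ell_\infty$ operator norm. Its inverse then has norm at most two. Applying the inverse to the prescribed data gives exact interpolation with gain at most $2TG$. ∎

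## Appendix B: Proof of Theorem 1

Let $\mathbf Z=\mathbf S_T\otimes\mathbf I$, and fix an even $R$ with $6\le R\le CT$. Let $\mathbf P$ be the diagonal projector onto the time instants divisible by $R$. A *branch* is a product $\mathbf H_3\mathbf P_2\mathbf H_2\mathbf P_1\mathbf H_1$ of three product filters and two masks $\mathbf P_1,\mathbf P_2\in\{\mathbf P,\mathbf I\}$.

**A sum of $9R$ branches.** Cauchy's estimate gives $|h_l|\le1$ on $[-1,1]$. Let $\mathbf F_p$ have response $\sum_{k\ge0}h_{R+p+kR}(\lambda)z^{kR}$. Then

$$\mathbf H=\sum_{l<R}\big(\mathbf I\otimes h_l(\mathbf S)\big)\mathbf Z^l+\sum_{p<R}\mathbf Z^p\mathbf F_p\mathbf Z^R.\tag{3}$$

The first sum consists of $R$ branches.

For the second, note that $\mathbf Z^R=\sum_{q<R}\mathbf Z^q\mathbf P\mathbf Z^{R-q}$, because an input at time $t$ can pass the mask only for $q\equiv t\pmod R$. Since $\mathbf F_p$ commutes with $\mathbf Z$, the second sum in (3) equals

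$$\sum_{p,q<R}\mathbf Z^{p+q}\mathbf F_p\mathbf P\mathbf Z^{R-q}.\tag{4}$$

For $0\le p,q<R$ and $0\le m<2R$,

$$\mathbb 1[p+q=m]=\frac1{2R}\sum_{k<2R}\cos\frac{\pi k(p+q-m)}R=\sum_{\nu=1}^{8R}\alpha_{\nu p}\,\alpha'_{\nu q}\,\alpha''_{\nu m}.$$

The last step expands each cosine into four products of sines and cosines, so all factors lie in $[-1,1]$. Therefore (4) equals $\sum_\nu\mathbf U_\nu\mathbf F'_\nu\mathbf P\mathbf V_\nu$, where

$$\mathbf U_\nu=\sum_m\alpha''_{\nu m}\mathbf Z^m,\qquad\mathbf F'_\nu=\sum_p\alpha_{\nu p}\mathbf F_p,\qquad\mathbf V_\nu=\sum_q\alpha'_{\nu q}\mathbf Z^{R-q}.$$

The filters $\mathbf U_\nu,\mathbf V_\nu$ are purely temporal and have gain at most $2R$. The taps of $\mathbf F'_\nu$ are bounded by $R$ and vanish at lags not divisible by $R$. Proposition 1 gives a product filter $\mathbf G_\nu$, of gain at most $4RT^{3/2}e^{20T/R^2}$, with the same taps at the lags divisible by $R$. Only those lags survive between two masks, so $\mathbf P\mathbf G_\nu\mathbf P=\mathbf F'_\nu\mathbf P$. Thus (4) is the sum of the $8R$ branches $\mathbf U_\nu\mathbf P\mathbf G_\nu\mathbf P\mathbf V_\nu$.

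**From branches to a network.** Put $\mathbf w=(\mathbf I-\mathbf P)\mathbf 1$. Whenever $\|\mathbf u\|_\infty\le Q$,

$$\mathbf P\mathbf u=\operatorname{ReLU}(\mathbf u-Q\mathbf w)-\operatorname{ReLU}(-\mathbf u-Q\mathbf w).\tag{5}$$

Omitting $Q\mathbf w$ gives the identity mask. The signal $\mathbf w$ depends only on time. It is obtained from $\mathbf 1$ by the temporal filter with taps $w_l-w_{l-1}$ for $l<T$, where $w_{-1}=0$. This filter has gain at most $T$.

Layer 1 outputs $\operatorname{ReLU}(\pm\mathbf x)$. Layers 1 and 2 also each output a constant feature $\mathbf 1$, produced by a bias. Layers 2 and 3 apply the first two filters of each branch and form the two terms of (5), with $Q$ the product of the branch gains so far. Layer 4 applies the third filters and sums the results. Each branch uses at most 14 filters, and the output is $\mathbf H\mathbf x$ on the unit ball.

Every bank has gain at most $T^Ce^{20T/R^2}$. The network therefore has gain at most $T^{C_1}e^{80T/R^2}$ for an absolute $C_1$. If $B\ge T^{2C_1}$, let $R$ be the smallest even integer that is at least $\max\{6,\sqrt{160T/\log B}\}$. The gain is then at most $B$, and the size is $O(1+\sqrt{T/\log B})$.

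**A sum of $N$ branches.** There are real polynomials $\psi_i$ with

$$\psi_i(\lambda_{i'})=\mathbb 1[i=i'],\qquad\sum_i|\psi_i|\le2\ \text{ on }[-1,1].\tag{6}$$

To obtain them, uniformly approximate a piecewise linear partition of unity with these nodal values, and remove the small nodal errors by Lagrange interpolation. Then $\mathbf H=\sum_ih(\mathbf S_T,\lambda_i)\otimes\psi_i(\mathbf S)$ is a sum of $N$ branches with identity masks. The resulting network has size $O(N)$ and gain at most $N^C$. ∎

## Appendix C: Proof of Theorem 2

We use two lemmas.

**Lemma 1.** *Let $E\subset\mathbb C$ be compact and convex, with nonempty interior and diameter at most $\Delta$. Let $g$ be a polynomial with $|g|\le1$ on $E$. For each $n\ge1$, there is a polynomial $p$ of degree less than $2n$ such that*

$$|g(u)-p(u)|\le\frac{e^{-n\rho/8}}{2\rho}\qquad\text{whenever }u\in E\text{ and }\operatorname{dist}(u,\partial E)\ge\rho\Delta>0.$$

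*Proof.* For almost every $\xi\in\partial E$, let $\nu_\xi$ be the outward unit normal. Put $w=(u-\xi)/(4\Delta\nu_\xi)$ and $q_\xi(u)=1+w+w^2$. Since $q_\xi(\xi)=1$,

$$p(u)=\frac1{2\pi\mathrm j}\oint_{\partial E}g(\xi)\,\frac{1-q_\xi(u)^n}{\xi-u}\,d\xi$$

is a polynomial of degree less than $2n$.

For $u$ as in the statement, write $w=x+\mathrm jy$. Then $|w|\le1/4$, and convexity gives $x\le-\rho/4$. Consequently

$$|q_\xi(u)|^2=1+2x+3x^2-y^2+2x|w|^2+|w|^4\le1+2x+4x^2\le1-\rho/4.$$

The claim follows from Cauchy's formula, since $\partial E$ has length at most $\pi\Delta$. ∎

**Lemma 2.** *Let $\alpha,\gamma$ be real with $\max\{|\alpha|,|\gamma|\}=1$, and let*

$$U=\bigcup_{-1/2\le t\le1/2}\{z:|z-\alpha t|\le1+\gamma t\}.$$

*There is $\theta_0\in[0,\pi]$ such that, for every $\theta\in[-\pi,\pi]$, the set $U$ contains the disc with center $e^{\mathrm j\theta}$ and radius $(|\theta|-\theta_0)^2/60$.*

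*Proof.* By symmetry, take $\theta\ge0$. Put

$$\chi=\gamma+\alpha\cos\theta,\qquad\omega=\sqrt{\max\{\alpha^2-\gamma^2,0\}},\qquad\delta=\sin\frac{|\theta-\theta_0|}2.$$

We first choose $\theta_0$ so that

$$|\chi|\ge\delta^2\qquad\text{and}\qquad|\chi|\ge\omega\delta.\tag{7}$$

If $|\alpha|=1$, take $\cos\theta_0=-\gamma/\alpha$. Then $|\chi|=2\delta A$ with $A=\sin((\theta+\theta_0)/2)\ge\delta$. Also $\omega=\sin\theta_0\le A+\delta\le2A$, which proves (7).

If $|\alpha|<1=|\gamma|$, then $\omega=0$ and $|\chi|=1+\alpha\gamma\cos\theta\ge(1\pm\cos\theta)/2$, with the sign of $\alpha\gamma$ (either sign if $\alpha=0$). This gives (7) with $\theta_0=\pi$ or $\theta_0=0$.

Now take $t$ with the sign of $\chi$ and $|t|=\min\{1/2,|\chi|/\omega^2\}$, read as $1/2$ when $\omega=0$. By (7),

$$(1+\gamma t)^2-|e^{\mathrm j\theta}-\alpha t|^2=2t\chi-(\alpha^2-\gamma^2)t^2\ge|t\chi|\ge\delta^2/2.$$

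The numbers $1+\gamma t$ and $|e^{\mathrm j\theta}-\alpha t|$ sum to at most three. Their difference is thus at least $\delta^2/6\ge(\theta-\theta_0)^2/60$. ∎

**Reduction to a circle.** If $\beta>T$, the identity map on $\mathbb R^{NT}$ proves the theorem, so assume $\beta\le T$. The images of the maps below are closed under scaling, so we may also assume $\|h\|=1$.

Put $\varepsilon=\beta/(2T)\le1/2$ and $\Gamma=\{|z|=1-\varepsilon\}$. For $l<T$, we have $(1-\varepsilon)^{-l}\le e^\beta$. Suppose that piecewise continuous functions $f_i$ satisfy

$$|h(z,\lambda_i)-f_i(z)|\le e^{-3\beta}\quad\text{on }\Gamma.\tag{8}$$

Then the numbers

$$y_{li}=\operatorname{Re}\frac1{2\pi\mathrm j}\oint_\Gamma f_i(z)z^{-l-1}\,dz\tag{9}$$

are within $e^{-2\beta}$ of the taps of $h$. By (1), $\|\mathbf H-\mathbf H[\mathbf y]\|\le e^{-\beta}$. It remains to achieve (8) with few parameters.

Write $s(z,\lambda)=m(\lambda)+r(\lambda)z$ and $\kappa=\max\{|s_{01}|,|s_{11}|\}$, and suppose first that $\kappa>0$. For every $\mu\in[-1,1]$, we have $|g|\le1$ on the disc $D_\mu$ with center $m(\mu)$ and radius $|r(\mu)|$. Call an eigenvalue $\lambda$ *outer* if

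$$|r(\lambda)|>2\kappa(1-|\lambda|).$$

The *top group* consists of the smallest nonnegative outer eigenvalue $\lambda_+$ and all larger eigenvalues. The *bottom group* consists of the largest negative outer eigenvalue and all smaller ones. The remaining eigenvalues form the *middle group*, and none of them is outer. Any group may be empty.

**Top and bottom groups.** Put $r_+=|r(\lambda_+)|>0$. On $[\lambda_+,1]$, both $m$ and $r$ differ from their values at $\lambda_+$ by less than $r_+/2$. Hence $|r|$ is affine and at least $r_+/2$ on this interval. The set

$$E=\bigcup_{\mu\in[\lambda_+,1]}D_\mu$$

is therefore convex, with diameter at most $\Delta=4r_+$. For $z\in\Gamma$ and $\mu\in[\lambda_+,1]$, the point $s(z,\mu)$ is at distance at least $\varepsilon r_+/2=\varepsilon\Delta/8$ from $\partial E$.

Apply Lemma 1 with $\rho=\varepsilon/8$ and $n=768T$. The error is at most $(8T/\beta)e^{-6\beta}\le e^{-3\beta}$. Thus one polynomial $p$ of degree $O(T)$ gives (8) for the whole group, with $f_i(z)=p(s(z,\lambda_i))$. The numbers (9) are polynomials of degree $O(T)$ in the four $s_{pq}$ and the real parts of the coefficients of $p$. The bottom group is treated in the same way.

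If $\kappa=0$, the response depends only on $z$. Its truncation to degree $T-1$ has the same taps. This is the representation just described, with coupling $z$ and all eigenvalues in the top group.

**Middle group.** Let $\lambda$ be in this group. For $|t|\le1/2$, the point $\mu=\lambda+t\,r(\lambda)/\kappa$ belongs to $[-1,1]$. Set $\alpha=s_{01}/\kappa$ and $\gamma=s_{11}/\kappa$. The map $z\mapsto s(z,\lambda)$ sends $\{|z-\alpha t|\le1+\gamma t\}$ onto $D_\mu$. Hence $|h(\cdot,\lambda)|\le1$ on the set $U$ of Lemma 2, which is the same for the whole group.

Round $\theta_0$ down to a multiple $\theta_1$ of $\sqrt\varepsilon$. The set $U$ contains the unit disc. By Lemma 2, it thus contains a disc around $(1-\varepsilon)e^{\mathrm j\theta}$ of radius

$$\max\Big\{\varepsilon,\ \frac{(|\theta|-\theta_0)^2}{60}-\varepsilon\Big\}\ge c\big(\varepsilon+(|\theta|-\theta_1)^2\big).$$

For each integer $0\le k\le\pi/\sqrt\varepsilon$, consider the part of $\Gamma$ on which

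$$k\sqrt\varepsilon\le\big||\theta|-\theta_1\big|<(k+1)\sqrt\varepsilon.$$

It is a union of at most four arcs of length at most $\sqrt\varepsilon$, and the radius above is at least $c\varepsilon(1+k^2)$ there. Cut it into $O(1+\varepsilon^{-1/2}/(1+k^2))$ arcs of length at most half this lower bound. Summing over $k$ partitions $\Gamma$ into $O(\varepsilon^{-1/2})$ arcs, which depend on the coupling only through $\theta_1$.

On each arc, let $f_i$ be the first $\lceil6\beta\rceil$ terms of the Taylor series of $h(\cdot,\lambda_i)$ at the midpoint. Cauchy's estimate bounds the error by $2\cdot2^{-6\beta}\le e^{-3\beta}$, so (8) holds. For each middle eigenvalue, the numbers (9) are linear in $O(\beta/\sqrt\varepsilon)=O(\sqrt{T\beta})$ real parameters.

**Counting the maps.** A map is specified by the division into three consecutive groups and by $\theta_1$. There are $O(N^2\sqrt T)$ choices. Each map has $O(T+N\sqrt{T\beta})$ variables and degree $O(T)$. ∎

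## Appendix D: Proof of Theorem 3

We use Warren's theorem [18] in the form given in [19]. If $m\ge W$, then $m$ real polynomials of degree at most $d\ge1$ in $W$ variables take at most $(8edm/W)^W$ sign patterns in $\{-1,0,1\}^m$. In particular, for all $m,W\ge1$, the number of patterns is at most

$$(22dm)^W.\tag{10}$$

We may assume $M\le N$, since otherwise there is nothing to prove. Delete every hidden feature with no path to the output, and drop any empty layers. This does not increase the gain. It leaves at most $M$ hidden features and at most $M+1$ layers. The widths and the positions of the nonzero filters can then be chosen in at most $(NT)^{CM}$ ways.

**Targets.** Let $n=\lceil T/2\rceil$ and $\theta_k=2\pi k/n$. The normalized Fejér kernel

$$K(\theta)=\frac1n\sum_{|l|<n}\Big(1-\frac{|l|}n\Big)e^{\mathrm jl\theta}$$

is nonnegative. It satisfies $K(\theta_k)=\mathbb 1[k=0]$ for $0\le k<n$, and $\sum_{k<n}K(\theta-\theta_k)=1$.

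Choose signs $\xi_{ik}$ for $i\le N$ and $0\le k\le n/2$. Their number is $J\ge Nn/2\ge NT/4$. Extend them by $\xi_{i,n-k}=\xi_{ik}$, and define

$$f_i(e^{\mathrm j\theta})=e^{\mathrm j(n-1)\theta}\sum_{k<n}\xi_{ik}K(\theta-\theta_k).$$

Each $f_i$ is a real polynomial of degree at most $2n-2<T$, bounded by one on the unit disc. By (6), the response $\frac12\sum_i\psi_i(\lambda)f_i(z)$ has gain at most one. Denote its filter by $\mathbf H_\xi$.

Fix the unit input $\mathbf x=\mathbf e_0\otimes N^{-1/2}\sum_i\mathbf v_i$. For a signal $\mathbf u$ with time slices $\mathbf u_t$, define the $J$ linear forms

$$\Lambda_{ik}(\mathbf u)=2\sqrt N\sum_{t=0}^{2n-2}\cos\big((t-n+1)\theta_k\big)\,\mathbf v_i^\top\mathbf u_t.$$

Then $\Lambda_{ik}(\mathbf H_\xi\mathbf x)=\xi_{ik}$. Each residue modulo $n$ occurs at most twice in the sum. Parseval's identity for the $n$-point Fourier transform therefore gives

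$$\sum_{i,k}\Lambda_{ik}(\mathbf u)^2\le8Nn\|\mathbf u\|_2^2\le16J\|\mathbf u\|_2^2.$$

Call $(\operatorname{sgn}\Lambda_{ik}(\mathbf u))_{i,k}$ the *signature* of $\mathbf u$, with $\operatorname{sgn}0=1$. If $\|\mathbf u-\mathbf H_\xi\mathbf x\|_2\le1/8$, the signature differs from $\xi$ in at most $J/4$ places. By Hoeffding's inequality, a Hamming ball of radius $J/4$ has at most $2^Je^{-J/8}$ points. We conclude:

$(\ast)$ *A set of signals that comes within $1/8$ of every $\mathbf H_\xi\mathbf x$ has at least $e^{NT/32}$ signatures.*

**Perturbing a network.** Since $B\ge NT\ge8$ and $M\le N\le B/4$, there are at most $B/2$ layers, each of dimension at most $B^2$. The bias vector of a layer has norm at most $B^2$. On input $\mathbf x$, every layer output therefore has norm at most $B^4$.

Change every nonzero filter matrix, in operator norm, and every bias by at most $\eta=2B^{-11}$. Each layer introduces an error of at most $M\eta B^4+\eta B\le B^5\eta$. The later layers amplify it by at most $B(1+M\eta)^{B/2}\le2B$. The output thus changes by at most $B^7\eta<1/40$. Since $1/10+1/40=1/8$, statement $(\ast)$ applies to the outputs of networks modified in this way.

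Apply Theorem 2 with $\beta=12\log B$. Every filter in the network has gain at most $B$. It can thus be replaced, with error at most $B^{-11}$, by some $\mathbf H[\mathbf y]$ with $\mathbf y$ in the image of one of the maps. Here

$$D\le C\big(T+N\sqrt{T\log B}\big).\tag{11}$$

**Part (a).** By (1), $\|\mathbf y\|_\infty\le2B$. Round each entry of $\mathbf y$, and each bias, down to a multiple of $B^{-11}/T$. This adds an error of at most $B^{-11}$ to each filter.

For a fixed map, the rounded array is determined by comparing its $NT$ coordinates with the grid points in $[-3B,3B]$. These comparisons are the signs of at most $B^C$ polynomials of degree at most $CT$ in $D$ variables. By (10), there are at most $B^{CD}$ rounded filters. Including the architectures and biases, there are at most $B^{CMD}$ rounded networks. Now $(\ast)$ gives

$$NT\le CMD\log B,$$

and (11) yields (a).

**Part (b).** Here we do not round. Fix the architecture and the map used for each filter, which can be done in at most $(NT)^{CM}$ ways. There remain $W\le MD+M+1$ real parameters.

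We count signs one layer at a time, as in [21]. Once the signs of all preactivations in the earlier layers are fixed, those in layer $\ell$ are fixed polynomials of degree at most $C\ell T$ in the parameters. There are at most $MNT$ of them, and $\ell\le N+1$. By (10), each layer multiplies the number of sign patterns by at most $(NT)^{CW}$. In the last layer, apply the same bound to the $J$ forms $\Lambda_{ik}$ of the output.

There are thus at most $(NT)^{CMDL}$ signatures. Now $(\ast)$ gives

$$NT\le CMDL\log(NT),$$

and (11) yields (b). ∎

## Appendix E: Proof of Proposition 2

The taps of purely temporal filters form a linear space of dimension $T$. Those of purely spatial filters form one of dimension $N$. In Appendix D, use these two exact parametrizations in place of Theorem 2, with $D=\max\{N,T\}$. Then $NT/D=\min\{N,T\}$, which gives both lower bounds. In part (b), no filter or bias is modified, so the bound on the gain is never used.

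For the converse, use the shorter of the two expansions

$$\mathbf H=\sum_{l<T}\mathbf S_T^l\otimes h_l(\mathbf S)=\sum_{i\le N}h(\mathbf S_T,\lambda_i)\otimes\psi_i(\mathbf S).$$

Each term is a branch with identity masks, whose filters are purely spatial or purely temporal and have gain at most two. Appendix B turns the sum into the required network. ∎
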